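# The Complexity of Covert Attacker Synthesis Against Unknown Supervisors with a Known State Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who does not know the supervisor of a discrete-event system can record finitely many runs and seek an attack that works against every safe supervisor consistent with them. We ask what changes if the attacker also knows that the supervisor has at most $k$ states. We use the model of Tai, Lin, Zhu and Su, with all controllable events observable and with attackers that complete every attack operation. The bound can make an attack possible, but it makes synthesis much harder. For fully observed plants, with the alphabet part of the input, the existence of a covert damage-reachable attacker is P-complete without a bound, PSPACE-complete for $k=1$, EXPSPACE-complete for $k=2$, and 2EXPTIME-complete for every fixed $k\ge3$. Under partial observation, with $k$ in binary, it is 3EXPTIME-complete. In the last two cases a successful attacker can need doubly and triply exponentially many states, respectively. We also give an explicit cutoff beyond which a bound does not affect whether an attack exists. If attackers may freeze the control loop, the problem is EXPSPACE-complete for every fixed $k\ge 3$.

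*Index terms:* Discrete-event system, covert attack, unknown supervisor, bounded memory, computational complexity

## I. Introduction

Covert attacks on supervised discrete-event systems have mostly been studied for attackers who have a model of the supervisor; see [3] for actuator attacks and [4], [5] for sensor attacks. This assumption was dropped in [2]. There the attacker knows the plant and a finite record $O$ of closed-loop runs. It must be covert, and able to cause damage, against every safe supervisor consistent with $O$. Tai, Lin, Zhu and Su [1] solved this problem in doubly exponential time when all controllable events are observable. The related verification problem is studied in [6].

In these works the candidate supervisors may be arbitrarily large. The authors of [1] attribute the difficulty to the infinite number of candidates, and observe that no finite record can certify a learnt model. However, an attacker who cannot read a control program may know the device on which it runs, and hence a bound on its number of states. With such a bound, a finite record can certify infinitely many control decisions (Example III.1). We ask when this knowledge helps and what it costs to use it. We have not found this question in the literature.

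Our contributions are as follows. They assume that controllable events are observable and, except for the last, that each attack operation is completed.

- We synthesize the supremal attacker for a given bound and obtain the classification in Table I. For fully observed plants, knowing that the supervisor has three states turns a polynomial-time problem into a 2EXPTIME-complete one. Three is the least such bound, unless EXPSPACE = 2EXPTIME.
- We prove unconditional lower bounds on the size of successful attackers: doubly exponential for each fixed $k\ge2$, and triply exponential for binary $k$ under partial observation.
- We give a cutoff $k_0$ such that, for $k\ge k_0$, an attack exists with the bound if and only if one exists without it. The cutoff is polynomial for fully observed plants. No polynomial cutoff exists in general.
- The automata of [1] also allow an attacker to freeze the loop. For such attackers and fully observed plants, a fixed bound $k\ge3$ raises the complexity from polynomial time to EXPSPACE-complete.

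**Table I.** Existence of a successful attacker. The alphabet is part of the input.

| State bound | Fully observed plant | Partial observation, $\Sigma_c\subseteq\Sigma_o$ |
|---|---|---|
| $k=1$ | PSPACE-complete | in EXPTIME |
| $k=2$ | EXPSPACE-complete | EXPSPACE-complete |
| fixed $k\ge3$, or $k$ in unary | 2EXPTIME-complete | 2EXPTIME-complete |
| $k$ in binary | 2EXPTIME-complete | 3EXPTIME-complete |
| none | P-complete | in EXPTIME |

The closest work on bounded opponents is in reactive synthesis. Kupferman, Lustig, Vardi and Yannakakis [7] introduced games against all $k$-state environments and gave a doubly exponential algorithm. Raju, Ehlers and Topcu [8] proved PSPACE-hardness, with $k$ growing with the instance. In those games the bounded machine dictates every move of the opponent. Here it only filters the moves of a plant that remains free to choose.

We borrow several ideas. Tracking a true and a deceived state estimate is as in [5], and the least consistent supervisor is from [1], [2]. Determining a machine by exhausting its states goes back to Moore [9] and is used in [8]. Distributing a tape among small automata is due to Kozen [10], and counting modulo many primes to Stockmeyer and Meyer [11]. The main step here is to make the *set of candidate supervisors* act as a random-access memory.

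Section II fixes notation and Section III states the problem. Sections IV and V give the upper and lower bounds. Section VI treats attackers that may freeze the loop, and Section VII concludes.

## II. Preliminaries

The alphabet $\Sigma$ has controllable events $\Sigma_c$ and observable events $\Sigma_o$, with $\Sigma_c\subseteq\Sigma_o$. Put $\Sigma_u=\Sigma_o\setminus\Sigma_c$. Automata are finite and deterministic, and may have partial transition functions. The language generated by $S$ is $L(S)$.

A plant is $G=(Q,\Sigma,\xi,q^{init},Q_d)$, where the damage states $Q_d$ are deadlocked. It is *fully observed* if $\Sigma=\Sigma_o$. For $w\in\Sigma_o^*$, the estimate $X(w)$ is the set of states reached by strings whose observable projection is $w$. Let $m$ be the number of distinct estimates. Then $m\le2^{|Q|}$, and $m\le|Q|+1$ for fully observed plants.

A supervisor enables every uncontrollable event and does not change state on unobservable events. We therefore regard it as an automaton over $\Sigma_o$ in which $\Sigma_u$ is defined everywhere. It is *safe* if $X(w)\cap Q_d=\emptyset$ for all $w\in L(S)$.

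We use the following equalities from [12]. Alternating polynomial time is PSPACE, and alternating exponential time is EXPSPACE. Alternating exponential space is 2EXPTIME, and alternating doubly exponential space is 3EXPTIME. The machines may be assumed to halt on every branch.

## III. System Model Under Sensor-Actuator Attack

### A. Candidate supervisors

The record $O$ is a nonempty, finite, prefix-closed set of observations of $G$. It is given by an automaton $M_o$ with state set $Q_o$. A supervisor is *consistent* if $O\subseteq L(S)$. As in [1], we assume that some safe consistent supervisor exists.

Let $\mathcal S_k$ be the set of safe consistent supervisors with at most $k$ states, and let $\mathcal S_\infty=\bigcup_k\mathcal S_k$. The bound concerns the supervisor, and not the monitor that is derived from $G$.

### B. Sensor-actuator attacker

The attacker can replace or delete the compromised events $\Sigma_{s,a}\subseteq\Sigma_o$. It can enable or disable the attackable events $\Sigma_{c,a}\subseteq\Sigma_c$. It sees $\Sigma_o$ but not the control commands. We call the events of $\Sigma_c\setminus\Sigma_{c,a}$ *commanded*.

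A *move* is a pair $(\sigma,\tau)$, where $\sigma\in\Sigma_o$ is executed and $\tau$ is delivered. If $\sigma\in\Sigma_{s,a}$, then $\tau\in\Sigma_{s,a}\cup\{\varepsilon\}$; otherwise $\tau=\sigma$. A *history* $h$ is a word of moves. Its two components are written $\operatorname{real}(h)$ and $\operatorname{seen}(h)$.

*Definition III.1 (Runs).* A history $h$ is *undetected* by $S$ if $\operatorname{seen}(h)\in L(S)$ and $X(\operatorname{seen}(h))\ne\emptyset$. The empty history is a *run* of $S$. The history $h(\sigma,\tau)$ is a run if $h$ is an undetected run and:

- (R1) $X(\operatorname{real}(h)\sigma)\ne\emptyset$;
- (R2) if $\sigma\in\Sigma_c$, then $h$ does not end with a deletion;
- (R3) if $\sigma$ is commanded, then $\operatorname{seen}(h)\sigma\in L(S)$.

A run $h$ is *exposed* if it is detected and $X(\operatorname{real}(h))\not\subseteq Q_d$. It is *damaging* if $X(\operatorname{real}(h))\cap Q_d\ne\emptyset$.

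Condition (R2) reflects that no command is issued after a deletion.

*Definition III.2 (Successful attacker).* An *attacker* is a nonempty prefix-closed set $A$ of histories that is *complete*: for every $h\in A$ and $\sigma\in\Sigma_o\setminus\Sigma_{c,a}$, some $h(\sigma,\tau)$ lies in $A$. It is *$k$-successful* if, for every $S\in\mathcal S_k$, it contains a damaging run of $S$ and no exposed run of $S$.

**Problem 1.** Given $G$, $M_o$, $\Sigma_{s,a}$, $\Sigma_{c,a}$ and $k\in\{1,2,\dots,\infty\}$, decide whether a $k$-successful attacker exists, and if so construct the largest one.

*Remark III.1.* For $k=\infty$ this is the problem of [1], written at the level of observable events, up to two details.

First, [1] assumes that each attack operation is completed, but its automata let the attacker disable the end of an operation and so freeze the loop. Completeness excludes this. Section VI allows it.

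Second, the product in [1] blocks an event $\sigma\in\Sigma_{s,a}\setminus\Sigma_{c,a}$ when $X(\operatorname{seen}(h)\sigma)=\emptyset$, whereas we let the plant execute it. All our theorems remain valid if this condition is added to (R1). It depends only on an estimate that our automata store, and it blocks none of the runs constructed in the lower-bound proofs.

**Example III.1.** Let $G$ generate the prefixes of $a(tf)^*d\cup b(cf)^*d$, where the words of $a(tf)^*d$ cause damage. All events are observable, $\Sigma_c=\{c,d\}$, $\Sigma_{s,a}=\{a,b,c,t\}$ and $\Sigma_{c,a}=\emptyset$. Let $O$ consist of the prefixes of $bd$ and $b(cf)^n$.

If $2\le k\le n$, every candidate repeats a state along $b(cf)^n$ and therefore generates $b(cf)^*$. Replacing $a$ by $b$ and every $t$ by $c$ is then $k$-successful.

Without a bound, no $n$ suffices. Consider the supervisor that enables controllable events only where $O$ requires it. To cause damage, the attacker must replace $a$ by $b$. To keep each $f$ plausible, it must then replace each $t$ by $c$. The $(n+1)$-st such replacement is detected.

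## IV. Synthesis of the Supremal Attacker Under a State Bound

### A. Main idea

Let $\mathit{Exp}_k$ be the set of histories that are exposed runs of some member of $\mathcal S_k$. We build an automaton for $\mathit{Exp}_k$ and remove the states from which the plant can force exposure. For finite $k$, the automaton follows all candidates at once. For $k=\infty$, decisions after different observations are independent, and almost nothing about the candidates needs to be stored.

### B. Solution methodology

Histories in $\mathit{Exp}_k$ are *$k$-doomed at stage $0$*. A history $h$ that is not yet doomed becomes doomed at stage $i+1$ if, for some $\sigma\in\Sigma_o\setminus\Sigma_{c,a}$, every $h(\sigma,\tau)$ is doomed at a stage at most $i$. Let $A_k$ be the set of histories with no $k$-doomed prefix.

*Theorem IV.1:* A $k$-successful attacker exists if and only if $A_k$ is one, and then $A_k$ contains all the others. Suppose that a complete automaton with $D$ states accepts $\mathit{Exp}_k$. Then $A_k$ is generated by a subautomaton computable in polynomial time. Moreover, an attacker that contains a doomed history $h$ also contains some $hh'\in\mathit{Exp}_k$ with $|h'|<D$.

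*Proof:* By completeness and induction, an attacker containing a history of stage $i$ contains an extension of it in $\mathit{Exp}_k$ by at most $i$ moves. So every attacker that avoids $\mathit{Exp}_k$ lies in $A_k$. Conversely, $A_k$ avoids $\mathit{Exp}_k$, and it is complete by the definition of the stages. The stage of a history depends only on the state it reaches. Hence the stages are computed by backward iteration and are less than $D$. ∎

**Step 1: The automaton $B_k$ for finite $k$.** Call $S\in\mathcal S_k$ *live* after $h$ if $h$ is an undetected run of $S$. The state of $B_k$ after $h$ consists of:

- the estimates $X(\operatorname{real}(h))$ and $X(\operatorname{seen}(h))$;
- two bits, recording whether $h$ ends with a deletion and whether $h\in\mathit{Exp}_k$;
- the set of live candidates and the current state of each.

This information and the next move determine, for every candidate, whether the extension is a run and whether it is detected, exposed or damaging.

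**Step 2: The automaton $B_\infty$.** Call an estimate *good* if no word of $\Sigma_u^*$ takes it to an estimate that meets $Q_d$. The good estimates form a safe supervisor $S^\uparrow$ with at most $m$ states, whose language contains that of every safe supervisor.

For a nonempty finite prefix-closed set $W$, the least supervisor language containing $W$ is $W\Sigma_u^*$. It is safe exactly when $W\subseteq L(S^\uparrow)$. Taking $W=O$ gives the least candidate $S^\downarrow$, with at most $|Q_o|+1$ states.

Call $h$ *plausible* if (R1) and (R2) hold at each move and $X(\operatorname{seen}(g))\neq\emptyset$ for every proper prefix $g$. Let $W(h)$ be the prefix-closed set consisting of

- $\operatorname{seen}(g)$, for each proper prefix $g$ of $h$;
- $\operatorname{seen}(g)\sigma$, for each prefix $g(\sigma,\tau)$ of $h$ with $\sigma$ commanded.

Then $h$ is a run of $S$ exactly when it is plausible and $W(h)\subseteq L(S)$. Apply this to the supervisor with language $(O\cup W(h))\Sigma_u^*$. It follows that $h=g(\sigma,\tau)$ lies in $\mathit{Exp}_\infty$ if and only if $h$ is plausible, $W(h)\subseteq L(S^\uparrow)$, $X(\operatorname{real}(h))\not\subseteq Q_d$, and

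$$X(\operatorname{seen}(h))=\emptyset\quad\text{or}\quad\big(\tau\in\Sigma_c\ \text{ and }\ \operatorname{seen}(h)\notin O\cup W(h)\big).\tag{1}$$

For $\tau\in\Sigma_c$, we have $\operatorname{seen}(h)\in W(h)$ exactly when $\tau$ is commanded and was executed after the previous delivery. By (R2), only the first event after that delivery can be controllable.

So $B_\infty$ stores the two estimates, the state of $M_o$ (or that $O$ has been left), this first event if there is one, and an acceptance bit. It enters a sink when plausibility or $W(h)\subseteq L(S^\uparrow)$ fails. It has at most

$$D=2m^2(|Q_o|+1)(|\Sigma|+1)+1$$

states.

**Step 3: Synthesis.** Delete the doomed states. Then search the remaining automaton for a damaging run of each candidate. For $k=\infty$ it suffices to test $S^\downarrow$, because its runs are runs of every candidate.

*Theorem IV.2:* All upper bounds in Table I hold.

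*Proof:* See Appendix A. ∎

*Theorem IV.3 (Cutoff):* Let $k_0=m(|Q_o|+1)D$. For $k\ge k_0$, a $k$-successful attacker exists if and only if an $\infty$-successful attacker exists.

*Proof:* See Appendix B. ∎

## V. Lower Bounds

### A. Main idea

Even three states allow exponentially many transition tables, and a covert attacker must satisfy all of them at once. We use each candidate as one memory cell. Its transition table holds the address and its current state holds the content. Safety restricts the tables to the ones we want. A false claim about the memory lets the plant execute an event that some candidate enables but the monitor does not expect.

### B. Construction

**Step 1: From games to plants.** A *label game* has an alphabet $\Lambda=E\sqcup C\sqcup\{\alpha_0,\alpha_1,\nu\}$, where $E\ne\emptyset$ and only $C$ is controllable. Its finite graph has attacker nodes, plant nodes and a terminal node *lose*. One node other than *lose* is initial.

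- An attacker node has two outgoing edges, labelled $\alpha_0\nu$ and $\alpha_1\nu$. Neither enters *lose*.
- The outgoing edges of a plant node, if any, carry distinct letters of $E\cup C$.

The game also has a forbidden language $F=F_1\cup\dots\cup F_p\subseteq\Lambda^*C$, with each $F_i$ given by an automaton.

Let $\mathcal U_k$ be the set of words generated by some supervisor over $\Lambda$ that has at most $k$ states and generates no word of $F$. A play is *lost* if it ends in *lose* and its label lies in $\mathcal U_k$. The attacker *wins* if it has a strategy with no lost play.

The *referee* $H$ is an automaton over $\Lambda$ that follows the graph, with an extra state in the middle of each two-letter edge. In $H$, the letter $\nu$ is undefined at attacker nodes, and the edges into *lose* are removed and their letters left undefined. Every other missing transition leads to a state $\top$ that loops on $\Lambda$. The game is *well formed* if every proper prefix of a word of $F$ lies in $L(H)$.

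The associated plant has observable events $\Lambda\cup\{\beta_0,\beta_1,\delta,\omega\}$, and

$$\Sigma_c=C\cup\{\delta\},\quad\Sigma_{c,a}=\{\delta\},\quad\Sigma_{s,a}=\{\alpha_0,\alpha_1,\beta_0,\beta_1,\delta\},\quad O=\{\varepsilon\}.$$

Its only damage state is $q_d$. From the initial state, $\beta_0$ leads to $q^0$ and $\beta_1$ leads to the *decoy*.

- The state $q^0$ loops on $E\cup C$. There are also paths $q^0\xrightarrow{\alpha_0}q^1\xrightarrow{\nu}q^0$ and $q^0\xrightarrow{\delta}q^2\xrightarrow{\omega}q^3\xrightarrow{\omega}q_d$.
- The decoy contains, for each $i$, the product of $H$ with a complete automaton for $F_i$. A letter that completes a word of $F_i$ leads to $q_d$ instead, whether or not $H$ defines it. If $p>1$, the products are entered by $p$ distinct unobservable events.
- In the decoy, $\omega$ leads to a harmless deadlock from each state whose $H$-component is the *designated node*. Until Section VI, this is the initial node.

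The plant has polynomial size and is fully observed if $p=1$.

*Proposition V.1:* For a well-formed game and $1\le k\le\infty$, the plant has a $k$-successful attacker if and only if the attacker wins the game. A $k$-successful attacker with $M$ states yields a winning strategy with $M$ memory states.

*Proof:* See Appendix C. ∎

**Step 2: Prescribing the candidates.** Fix a constant $r\ge2$. Let $N$ be a product of distinct primes not dividing $r$, with $N=1$ allowed, and put $K=rN$. Identify $\mathbb Z_K$ with $\mathbb Z_N\times\mathbb Z_r$. In a state $(j,x)$, we call $j$ the *position* and $x$ the *value*.

Let $V$ be a set of Boolean variables. Each assignment $\theta:V\times\mathbb Z_N\to\{0,1\}$ defines a supervisor $S_\theta$ with state set $\mathbb Z_K$ and initial state $(0,0)$. At $(j,x)$ its letters act as follows, where $z\in V$.

| Letter | Action |
|---|---|
| $u\in E$ | go to $(j+1,x+1)$ |
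| $\rho^+,\rho^-\in E$ | go to $(j\pm1,x)$ |
| $e_0,e_1\in E$ and $\alpha_0,\alpha_1,\nu$ | self-loop |
| $[z;g_0,g_1]\in E$, for maps $g_0,g_1:\mathbb Z_r\to\mathbb Z_r$ | go to $(j,g_{\theta(z,j)}(x))$ |
| $c\in C$ | self-loop at $(0,0)$; otherwise disabled |
| $\langle z;Y_0,Y_1\rangle\in C$, for $Y_0,Y_1\subseteq\mathbb Z_r$ | self-loop if $x\in Y_{\theta(z,j)}$; otherwise disabled |

Let $\Phi$ be a set of constraints on $\theta$, of two kinds. A *local clause* $\ell_1\vee\dots\vee\ell_t$ of literals must hold at every position. A *remote clause* $(\ell,\ell')$ requires, for all $j\ne j'$, that $\ell$ hold at $j$ or $\ell'$ hold at $j'$.

*Proposition V.2:* A forbidden language $F$ with the following properties can be constructed in time polynomial in $|V|$, the size of $\Phi$, and the sum of the primes dividing $N$. If $N=1$, then $p=1$.

1. If $\theta\models\Phi$, then $L(S_\theta)\cap F=\emptyset$.
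2. Suppose that $T$ has at most $K$ states, avoids $F$, and generates $u^ic$ for some $i\ge1$. Then $L(T)\subseteq L(S_\theta)$ for some $\theta\models\Phi$.
3. In a word of $F$, a proper prefix of the form $u^ic$ is followed by $u$ or $c$.

*Proof:* See Appendix D. ∎

**Step 3: Computing with the candidates.** Take $k=K$. The game starts with three plant nodes and the edges

$$n_0\xrightarrow{u}n_1,\qquad n_1\xrightarrow{u}n_1,\qquad n_1\xrightarrow{c}n_2,\qquad n_2\xrightarrow{e_0}\text{program}.$$

By property 3, the game is well formed. By properties 1 and 2, a label that begins with $u^ic$, $i\ge1$, lies in $\mathcal U_K$ exactly when some $S_\theta$ with $\theta\models\Phi$ generates it. If $K\nmid i$, the attacker cannot lose. Otherwise all these candidates enter the program in state $(0,0)$. From then on they share one position, which we call the *head*.

Use variables $y_1,\dots,y_{n'}$, $\mu$, and $z_{i,b}$ for $1\le i\le n$ and $b\in\{0,1\}$. The local clauses are

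$$\neg y_i\vee\neg y_{i'}\ (i\ne i'),\quad\neg y_i\vee\neg\mu,\quad\neg z_{i,b}\vee\mu,\quad\neg z_{i,0}\vee\neg z_{i,1},\quad\neg\mu\vee z_{i,0}\vee z_{i,1}.$$

The remote clauses are $(\neg\mu,\mu)$ and $(\neg y_i,\neg y_{i'})$ for all $i,i'$. The models of $\Phi$ are exactly the following.

- The *idle* candidate, for which every variable is false everywhere.
- A *register* $R_{i,j}$ for each $i$ and $j$. Here $y_i$ is true at position $j$, and nothing else is true.
- A *cell* $M_a$ for each address $a\in\{0,1\}^{\{1,\dots,n\}\times\mathbb Z_N}$. Here $\mu$ is true everywhere, every $y_i$ is false, and $z_{i,b}$ is true at $j$ exactly when $a(i,j)=b$.

The program is assembled from the following nodes. In this step a candidate is live while it generates the label.

- "If $z$ then $g$" is a plant node with the single edge $[z;\mathrm{id},g]$. Head moves use $\rho^\pm$ in the same way.
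- An existential choice is an attacker node. A universal choice is a plant node with edges $e_0,e_1$.
- $\operatorname{check}(z,Y)$ is a plant node with an edge $e_0$ that continues and an edge $\langle z;\emptyset,Y\rangle$ to *lose*. The latter gives a lost play exactly when some live candidate has $z$ true at the head and value in $Y$.
- $\operatorname{kill}(z,Y)$ is a plant node with the single edge $\langle z;\mathbb Z_r,\mathbb Z_r\setminus Y\rangle$. It eliminates exactly the candidates with $z$ true at the head and value in $Y$.
- *Accept* is a plant node without outgoing edges. *Reject* has an edge $e_0$ to *lose*. This gives a lost play, since the idle candidate is always live.

In these instructions a number denotes a constant map, and $(x\to x')$ sends $x$ to $x'$ and fixes all other values.

*Work tape.* The registers form a cyclic tape with $N$ squares and $n'$ binary tracks. To write $b$ on track $i$, execute "if $y_i$ then $b$". To read track $i$, the attacker announces a bit $b$, and $\operatorname{check}(y_i,\{1-b\})$ follows. A false announcement lets the plant win, and a true one is harmless.

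One track marks square $0$, so the finite control can travel once around the tape. The first $n$ tracks hold a *current address* $a$, which the control can increment and decrement.

For an idempotent map $g$, the routine $\operatorname{sweep}(g)$ travels once around the tape. At each position $j$ and for each $i\le n$, it reads $b=a(i,j)$ and executes "if $z_{i,1-b}$ then $g$". It thus applies $g$ to every cell except $M_a$. The reads neither change nor test the cells.

*Memory for $r\ge3$.* Between operations, each cell has value $0$ or $1$. Define

$$\operatorname{select}(b):\qquad\text{if }\mu\text{ then }(b\to2);\quad\operatorname{sweep}(2\to b).$$

If $M_a$ had value $b$, it now has value $2$. No other value has changed.

- To write $b$, execute $\operatorname{select}(1-b)$ and then "if $\mu$ then $(2\to b)$".
- To read, the attacker announces $b$, and $\operatorname{select}(1-b)$ and $\operatorname{check}(\mu,\{2\})$ follow. A false announcement lets the plant win, and a true one changes nothing.

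This gives a read-write memory of $2^{nN}$ bits.

*Memory for $r=2$.* Execute "if $\mu$ then $1$" and then $\operatorname{sweep}(0)$. Now no cell other than $M_a$ has value $1$. At this point $\operatorname{kill}(\mu,\{1\})$ eliminates $M_a$, whereas $\operatorname{check}(\mu,\{1\})$ verifies that $M_a$ was eliminated earlier.

Write addresses as $(a',b)$, with $b$ a single bit. To store $b$ at location $a'$, eliminate $M_{(a',b)}$. To read a written location $a'$, the attacker announces $b$, and the program verifies that $M_{(a',b)}$ was eliminated. This gives a write-once memory of $2^{nN-1}$ bits.

*Theorem V.1:* All lower bounds in Table I hold. They hold with $O=\{\varepsilon\}$, one attackable event and five compromised events.

*Proof:* By Proposition V.1 it suffices to construct games. We take alternating machines with binary branching and a binary tape that is initially zero. The input is built into the finite control.

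For fixed $k\ge3$, take $r=k$ and $N=1$. The memory holds a tape of $2^n$ squares, and the current address is the machine's head position. The program has polynomial size. Since every branch halts, the attacker wins exactly when the machine accepts. This proves 2EXPTIME-hardness for fully observed plants, and hence also when $k$ is part of the input.

For binary $k$, take $r=3$ and let $N$ be the product of the first $n$ primes greater than $3$. Then $N\ge2^n$, the primes have polynomial sum, and $k=3N$ has polynomially many bits. The same program simulates space $2^{2^n}$, which proves 3EXPTIME-hardness.

For $k=2$, take $r=2$ and $N=1$, and simulate an alternating exponential-time machine. Square $i$ at time $s$ is stored at location $(s,i)$, so each location is written once. The counters and the machine's head position are kept in registers. This proves EXPSPACE-hardness.

For $k=1$, take a quantified Boolean formula with a conjunctive matrix [11]. Let $E=\{e_0,e_1\}$, let $C$ contain a letter $c_\ell$ for each literal, and let $F$ consist of the words $e_0c_zc_{\neg z}$. The initial node has the single edge $e_1$, so the game is well formed. A word lies in $\mathcal U_1$ exactly when it contains no complementary pair of letters.

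The players choose the truth values in order, with the attacker existential. Each choice is followed by the edge $c_\ell$ for the literal made true. The plant then chooses a clause, the attacker chooses a literal $\ell$ in it, and an edge $c_{\neg\ell}$ leads to *lose*. The play is lost exactly when $\ell$ is false. This proves PSPACE-hardness.

For $k=\infty$, take $C=F=\emptyset$. The label game is then an ordinary safety game, which is P-hard [13]. The plant can be constructed in logarithmic space. ∎

*Corollary V.1:* For partially observed plants, no polynomial in the size of the input can replace $k_0$ in Theorem IV.3.

*Proof:* Otherwise the problem with binary $k$ would lie in 2EXPTIME, contrary to Theorem V.1 and the time hierarchy theorem. ∎

*Theorem V.2:* For each fixed $k\ge2$, there are fully observed plants of size polynomial in $n$ that have $k$-successful attackers, all of which need at least $2^{2^{n-1}}$ states. For partially observed plants and suitable $k$ with polynomially many bits, the lower bound is $2^{2^{2^n}}$.

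*Proof:* Let the plant choose a bit for each memory location, and store these bits. Then read all locations in order and accept. The attacker wins by announcing the truth.

Suppose that two different memory contents leave a winning strategy in the same memory state. When the plant continues through all checks, the strategy makes the same announcements in both cases. One announcement is therefore false, a contradiction. Now apply Proposition V.1 with the parameters used in Theorem V.1. ∎

In contrast, whenever a fully observed plant has an $\infty$-successful attacker, it has one with at most $D$ states, and $D$ is polynomial.

## VI. Attackers That May Freeze the Loop

We now admit additional moves $(\sigma,\dashv)$ for $\sigma\in\Sigma_o$, which count towards completeness. Such a move obeys (R1)–(R3). It delivers $\sigma$ if $\sigma$ is uncompromised, and nothing otherwise. No run continues after it. The run $h(\sigma,\dashv)$ is damaging if $\xi(X(\operatorname{real}(h)),\sigma)$ meets $Q_d$. Freezing after a replacement has been delivered need not be modelled, since freezing before the delivery is at least as good.

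*Theorem VI.1:* With freezing moves, Problem 1 is EXPSPACE-complete for every fixed $k\ge3$ and for unary $k$. Hardness holds for fully observed plants. For these plants and $k=\infty$, the problem is in P.

*Proof:* See Appendix E. ∎

## VII. Conclusions

When controllable events are observable, allowing infinitely many candidate supervisors is what keeps covert attacker synthesis simple. A state bound ties together the decisions taken after different observations. This can enable an attack, but exploiting it can require doubly exponential time for fully observed plants and three-state supervisors. Above the cutoff, the bound no longer affects whether an attack exists.

We have not proved matching lower bounds for the two entries of Table I marked "in EXPTIME". For freezing attackers, we have not classified $k\le2$ or binary $k$. Unobservable controllable events are also outside the scope of this paper.

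## Appendix A: Proof of Theorem IV.2

For $k=\infty$, Steps 2 and 3 of Section IV take time polynomial in $m$ and the input size. This gives EXPTIME in general and P for fully observed plants.

For finite $k$, pad each candidate to exactly $k$ states. There are at most $(k+1)^{k|\Sigma|}$ transition tables. Each is tested for safety and consistency by a product with $G$ and with $M_o$. Thus $B_k$ has at most

$$4m^2(k+1)^{(k+1)^{k|\Sigma|}}$$

states. This gives 2EXPTIME for unary $k$ and 3EXPTIME for binary $k$. For fully observed plants, $k_0$ is polynomial and Theorem IV.3 settles all $k\ge k_0$. So binary $k$ is then in 2EXPTIME.

For $k\le2$ we bound the length of simple paths in $B_k$. A doomed state of stage $i>0$ has a successor of stage $i-1$, so this length bounds the stages. It also bounds the length of a shortest damaging run within $A_k$, up to one move. Depth-first search therefore solves the problem in space polynomial in this length and in the size of one state.

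Let $k=2$. States have exponential size. Along a path the live set only shrinks, so it takes exponentially many values. Complete each candidate by self-loops. Every letter then acts as the identity, the swap or a constant. The current states of all live candidates are therefore determined by:

- the order of the last occurrences of the letters in $\operatorname{seen}(h)$;
- the parity of each letter count, both in the whole word and after each last occurrence.

These data take $2^{O(|\Sigma|^2)}$ values. Simple paths thus have exponential length, which gives EXPSPACE.

Let $k=1$. Send implausible histories to a sink. Replace the live set by the set of controllable events that have been delivered, or executed as commanded events. The live candidates are those that enable this set, or none if $X(\operatorname{seen}(h))=\emptyset$. The automaton now has exponentially many states, which gives EXPTIME. States have polynomial size, transitions are computable in polynomial space, and the stored set only grows. For fully observed plants, simple paths therefore have polynomial length, which gives PSPACE. ∎

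## Appendix B: Proof of Theorem IV.3

An $\infty$-successful attacker is $k$-successful. Conversely, let $A$ be $k$-successful with $k\ge k_0$. Since $S^\downarrow\in\mathcal S_k$, the attacker $A$ contains a damaging run $h_0$ of $S^\downarrow$. It suffices to prove that $h_0\in A_\infty$.

Suppose that a prefix $h$ of $h_0$ is $\infty$-doomed. By Theorem IV.1, $A$ contains some $e=hh'\in\mathit{Exp}_\infty$ with $|h'|<D$. We show that $e\in\mathit{Exp}_k$, which is a contradiction.

If $X(\operatorname{seen}(e))=\emptyset$, then $e$ is an exposed run of $S^\uparrow\in\mathcal S_k$. Otherwise (1) gives $\operatorname{seen}(e)=w\tau$ with $\tau\in\Sigma_c$ and $w\tau\notin O\cup W(e)$. Restrict $S^\uparrow$ by also disabling $\tau$ after every word $v$ such that

$$|v|\equiv|w|\pmod D\quad\text{and}\quad v\tau\notin O.$$

The resulting supervisor $S'$ tracks $S^\uparrow$, $M_o$ and a length modulo $D$, so it has at most $k_0$ states. It is safe and consistent, and $w\tau\notin L(S')$.

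It remains to show that $W(e)\subseteq L(S')$. The set $W(e)$ is prefix-closed and contained in $L(S^\uparrow)$, so we need only consider words $v\tau\in W(e)\setminus O$. Such a word is not in $W(h)$, because $W(h)\subseteq O\Sigma_u^*$ and $\tau$ is controllable. It is therefore contributed by one of the fewer than $D$ moves of $h'$. Hence $v$ is a prefix of $w$ and $|w|-|v|<D$. Also $v\ne w$, since $w\tau\notin W(e)$. Thus $|v|\not\equiv|w|\pmod D$, and $S'$ enables $\tau$ after $v$. So $e$ is an exposed run of $S'$. ∎

## Appendix C: Proof of Proposition V.1

Well-formedness gives two facts for $w\in\Lambda^*$.

- (a) If no prefix of $w$ lies in $F$, then $q_d\notin X(\beta_1w)$, and $X(\beta_1w)\ne\emptyset$ exactly when $w\in L(H)$.
- (b) If $w\in F$ and no proper prefix of $w$ lies in $F$, then $q_d\in X(\beta_1w)$.

By (b), if $S\in\mathcal S_k$, $w\in\Lambda^*$ and $\beta_1w\in L(S)$, then $w\in\mathcal U_k$. Conversely, let $T$ be a supervisor over $\Lambda$ with at most $k$ states that avoids $F$. Add self-loops on $\beta_0,\beta_1,\omega$ and disable $\delta$. By (a), the result $\hat T$ lies in $\mathcal S_k$.

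*From a strategy to an attacker.* After a real $\beta_1$, the attacker passes every event unchanged and disables $\delta$. It is then never detected.

A real $\beta_0$ is replaced by $\beta_1$. The attacker enables $\delta$ only immediately afterwards, and deletes it. This gives

$$(\beta_0,\beta_1)(\delta,\varepsilon)(\omega,\omega)(\omega,\omega),$$

which is a damaging run of every candidate and has no exposed prefix.

If $\delta$ does not occur, the attacker runs $H$ on the word delivered after $\beta_1$. At an attacker node it replaces $\alpha_0$ by the letter chosen by the strategy. Everything else is passed unchanged.

Consider a run of this kind with delivered word $\beta_1w$. Its controllable letters are commanded and unchanged, so $\beta_1w\in L(S)$ and $w\in\mathcal U_k$. If the run is detected, then by (a) $H$ is undefined at the last letter of $w$. The letter $\nu$ always directly follows some $\alpha_i$, so it is never read at an attacker node. Hence $w$ labels a play that follows the strategy and ends in *lose*. This play is lost, a contradiction.

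*From an attacker to a strategy.* Let $A$ be $k$-successful. The one-state supervisor $S_0$ that disables all controllable events is a candidate. No letter of $C$ is executed in its runs, so a damaging run of $S_0$ in $A$ has a real word of the form $\beta_0\cdots\delta\omega\omega$. Let its first move be $(\beta_0,\tau)$.

- If $\tau=\varepsilon$, then following this move by any letter of $E$ gives an exposed run in $A$.
- If $\tau\in\{\alpha_0,\alpha_1,\delta\}$, the move is detected at once.
- If $\tau=\beta_0$, the first $\omega$ can be undetected only if $\delta$ was delivered before it. But $S_0$ detects that delivery.

Hence $(\beta_0,\beta_1)\in A$. Starting from this history, extend it along the play. An edge $\sigma$ of a plant node contributes $(\sigma,\sigma)$. At an attacker node with history $h$, choose $\tau$ with $h(\alpha_0,\tau)\in A$, using only the current state of $A$, and append $(\alpha_0,\tau)(\nu,\nu)$. Take the edge $\tau\nu$ if $\tau\in\{\alpha_0,\alpha_1\}$, and the edge $\alpha_0\nu$ otherwise. By completeness the history stays in $A$.

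Suppose that the current label $w$ is generated by some $T$ as above and that the play is not at *lose*. We claim that the history is an undetected run of $\hat T$, with delivered word $\beta_1w$ and with the plant in $q^0$. Plant edges preserve this by (a). At an attacker node, a deletion would be exposed by the following $\nu$, and $\beta_0$, $\beta_1$ or $\delta$ would be exposed at once. So $\tau\in\{\alpha_0,\alpha_1\}$, and the claim is preserved.

By (a), a lost play would now give an exposed run of some $\hat T$ in $A$. The strategy is therefore winning, and its memory is the state of $A$. ∎

## Appendix D: Proof of Proposition V.2

A *rule* is a triple $(x,v,Y)$, where $v$ is a nonempty word without $u$. It holds in a supervisor on $\mathbb Z_K$ if $v$, whenever it is defined at a state of value $x$, leads to a state with value in $Y$.

Put $\iota_z=[z;\mathrm{id},x\mapsto x+1]$. For a literal $\ell$, let $\lfloor\ell\rfloor$ be the letter that sets the value to $0$ if $\ell$ holds at the current position and keeps it otherwise. We take the following rules, for all $x$ and $z$.

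1. $(x,\sigma,\{x\})$ for $\sigma\in\{e_0,e_1,\alpha_0,\alpha_1,\nu,\rho^+,\rho^-\}\cup C$.
2. $(x,[z;g_0,g_1],\{g_0(x),g_1(x)\})$ and $(x,\iota_z^r,\{x\})$.
3. $(x,[z;g_0,g_1]\,[z;\pi,\pi]\,\iota_z,\{0\})$ whenever $g_0(x)\ne g_1(x)$. Here $\pi$ is a map with $\pi(g_0(x))=0$ and $\pi(g_1(x))=-1$.
4. $(x,\langle z;Y_0,Y_1\rangle\,[z;0,1],\{b\in\{0,1\}:x\in Y_b\})$.
5. $(1,\lfloor\ell_1\rfloor\cdots\lfloor\ell_t\rfloor,\{0\})$ for each local clause, and $(1,\lfloor\ell\rfloor(\rho^+)^s\lfloor\ell'\rfloor,\{0\})$ for each remote clause and each $s\not\equiv0\pmod N$.

Put $d(\rho^\pm)=\pm1$, and $d(\sigma)=0$ for the other letters $\sigma\neq u$. The language $F$ consists of:

- (F1) $u^ic$ with $i\not\equiv0\pmod K$;
- (F2) $u^i\sigma u^{i'}c$ with $\sigma\ne u$ and $i+d(\sigma)+i'\not\equiv0\pmod N$;
- (F3) $u^ivu^{i'}c$ for a rule $(x,v,Y)$, with $i\equiv x\pmod r$ and $(-i'\bmod r)\notin Y$.

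A number is nonzero modulo $N$ exactly when it is nonzero modulo one of the primes dividing $N$. So $F$ is a union of polynomially many languages, each with an automaton of polynomial size. If $N=1$, then (F2) and the remote rules are absent. A single automaton then suffices: it stores $i\bmod r$, a prefix of one of the words $v$ or $vc$, and $i'\bmod r$.

Property 3 holds because the only word $v$ or $\sigma$ above that begins with $c$ is $c$ itself.

Consider any supervisor on $\mathbb Z_K$ that starts at $0$, in which $u$ adds $1$ and $c$ is enabled only at $0$. It generates $u^ivu^{i'}c$ exactly when $v$ leads from $i$ to $-i'$. Consequently:

$(*)$ It avoids $F$ if and only if all rules hold and each letter $\sigma\ne u$, where defined, changes the position by $d(\sigma)$.

These conditions hold in $S_\theta$ when $\theta\models\Phi$, which proves property 1.

For property 2, let $s_a$ be the state of $T$ after $u^a$, and suppose that $u^ic\in L(T)$ with $i\ge1$. By (F1), $K$ divides $i$, so $i\ge K$. If $s_a=s_b$ and $a\le i$, then $u^{b+i-a}c\in L(T)$, and hence $a\equiv b\pmod K$. It follows that $s_0,\dots,s_{K-1}$ are distinct. They are therefore all the states of $T$, and $s_K=s_0$. The letter $c$ is enabled at $s_i=s_0$ and, by (F1), nowhere else. Thus $(*)$ applies to $T$.

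Fix a position $j$. By rule 2, $\iota_z$ permutes the values and sends each $x$ to $x$ or $x+1$. If it sends some $x$ to $x+1$, injectivity forces it to send $x+1$ to $x+2$, and so on. Hence it adds a constant $0$ or $1$, which we call $\theta(z,j)$.

Rule 2 also fixes the action of each $[z;\pi,\pi]$. Rules 2 and 3 then force $[z;g_0,g_1]$ to act as $g_{\theta(z,j)}$, since the other choice would end at value $1$ or $-1$ in rule 3. Rule 1 fixes the head moves and the self-loops. By rule 4, $\langle z;Y_0,Y_1\rangle$ is enabled only where $S_\theta$ enables it. Rule 5 gives $\theta\models\Phi$. So $T$ is a subautomaton of $S_\theta$. ∎

## Appendix E: Proof of Theorem VI.1

*Upper bounds.* Theorem IV.1 and the automata $B_k$ extend directly to freezing moves. This gives the polynomial bound for fully observed plants and $k=\infty$.

A frozen history is doomed only if it is exposed, and freezing on a compromised event is never exposed. Hence $h$ is doomed exactly when it is exposed, or when $h(\sigma,\sigma)$ is exposed for some $\sigma\notin\Sigma_{s,a}\cup\Sigma_{c,a}$. This can be tested from the state of $B_k$, which has exponential size for unary $k$. For each candidate in turn, guess a damaging run move by move and check that no prefix is doomed. Savitch's theorem gives EXPSPACE.

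*Lower bound.* Use Section V with $r=k$, $N=1$ and a deterministic exponential-space machine. Make *accept* the designated node, and let $O$ consist of the prefixes of $\beta_1u^kc$. Every $\hat S_\theta$ with $\theta\models\Phi$ is still a candidate.

Suppose that the machine accepts. The attacker follows one history. It consists of $(\beta_0,\beta_1)$, the play with prefix $u^kc$ and true announcements up to *accept*, and then $(\delta,\varepsilon)(\omega,\omega)(\omega,\omega)$. The attacker freezes on every deviation and disables $\delta$ elsewhere.

The only commanded event on this history is the $c$ recorded in $O$, so it is a damaging run of every candidate. By Appendix C(a), a deviation can be exposed only if it takes an edge to *lose* with a label in $\mathcal U_k$. True announcements exclude this.

Conversely, let $A$ be successful, and let $h\in A$ be a damaging run of some $\hat S_\theta$. This supervisor loops on $\alpha_0,\alpha_1,\beta_0,\beta_1$ and detects any delivery of $\delta$. If the plant is in the decoy, the supervisor is therefore in the same state as it would be without the attack. As $S_\theta$ avoids $F$, no damage occurs there.

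So $\operatorname{real}(h)=\beta_0\cdots\delta\omega\omega$, and the first $\omega$ is undetected. The word delivered before it must be $\beta_1w$, where $w\in L(S_\theta)$ labels a play to *accept*.

Suppose that an announcement on this play is false. At the first failing check, with label $w_1$ and edge $\chi$ to *lose*, we have $w_1\chi\in L(S_{\theta'})$ for some $\theta'\models\Phi$. Let $g$ be the prefix of $h$ that ends with the delivery of the last letter of $w_1$. That letter is uncompromised, so the plant is in $q^0$ and $g$ does not end with a deletion. All commanded events of $g$ appear in $w_1$, so $g$ is an undetected run of $\hat S_{\theta'}$.

By completeness, $A$ contains $g(\chi,\chi)$ or $g(\chi,\dashv)$. Both are exposed runs of $\hat S_{\theta'}$, a contradiction. Thus all announcements are true, and the machine accepts. ∎
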